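# Exponential Precision and ∃ℝ-Completeness in Adversarially Robust One-Stage Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-to-Defer (L2D) lets a model either answer a query or pass it to an expert. Montreuil et al. (2025b) defend one-stage L2D against input perturbations through an outcome-wise adversarial loss, for which they give surrogates with $\mathcal H$-consistency bounds. We determine how far such guarantees can be improved for affine scores, two classes, one expert and $\ell_\infty$ attacks. Distinguishing optimal risk $0$ from optimal risk at least $1/100$ is complete for the existential theory of the reals. Unconditionally, there is a distribution on $\{-9,\dots,9\}^d$ with optimal risk $0$ on which risk below $1/100$ requires weights of $2^{\Omega(d)}$ bits. This order is tight, whereas $O(d\log d)$ bits suffice without the attack or without the expert. Consequently, the best constant in a gap-free $\mathcal H$-consistency bound for a Lipschitz surrogate is $2^{2^{\Theta(d)}}$. The hardness and precision bounds extend to regression and to robust learning of an intersection of two halfspaces.

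## 1 INTRODUCTION

Systems that share decisions between a model and external experts are commonly studied as *Learning-to-Defer* (Madras et al., 2018; Mozannar and Sontag, 2020). In the one-stage formulation, a single score function decides both what to predict and when to consult an expert.

An adversary who perturbs the input can corrupt either decision. Montreuil et al. (2025b) account for this with an *outcome-wise* loss, which charges every action that some perturbation can trigger. They describe its minimization as NP-hard and propose surrogates. Their consistency bounds have a dimension-free constant but contain minimizability gaps, which they remark vanish on realizable distributions.

Clean L2D suggests two improvements. There, linear hypotheses can be trained by mixed-integer linear programming (Mozannar et al., 2023), and suitable surrogates are consistent on realizable distributions (Mao et al., 2024). We ask (i) whether robust L2D has a comparable exact formulation, and (ii) what it costs to remove the gaps from its consistency bounds.

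We make three contributions, each for two classes and a single expert.

1. We show that robust training of affine scores is $\exists\mathbb R$-complete, even with a constant gap in the risk. Unless $\mathrm{NP}=\exists\mathbb R$, no efficiently constructible mixed-integer linear program approximates the optimal risk to within $1/300$.
2. We show that $2^{\Theta(d)}$ bits per weight are necessary and sufficient to approach the optimal risk on bounded integer inputs. No complexity assumption is needed.
3. We deduce that a gap-free consistency bound needs a constant doubly exponential in $d$, for every Lipschitz surrogate. We give a surrogate that attains this order.

All three follow from one observation: an attack on a deferral decision can divide one weight by another. Training examples can therefore impose polynomial inequalities on a linear model.

## 2 RELATED WORK

**One-Stage L2D.** Mozannar and Sontag (2020) introduced the score-based formulation. Later work studies realizable consistency (Mao et al., 2024) and other parametrizations (Montreuil et al., 2026). The closest computational result is that of Mozannar et al. (2023). They prove hardness of clean linear L2D through intersections of halfspaces and give a mixed-integer program for it. The clean problem lies in NP.

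**Robustness in L2D.** Montreuil et al. (2025a) treat the two-stage setting, and Montreuil et al. (2025b) the one-stage setting studied here. Both use the $\mathcal H$-consistency framework of Awasthi et al. (2022). Neither determines the complexity of the adversarial loss or the precision of its minimizers.

**Complexity of Training.** Fitting an intersection of two halfspaces is NP-complete (Megiddo, 1988; Blum and Rivest, 1992). Even weak learning is hard (Khot and Saket, 2011), which gives a larger gap than ours for a problem that remains in NP. For a threshold gate on Boolean inputs, $\Theta(d\log d)$ bits per weight are necessary and sufficient (Muroga et al., 1961; Håstad, 1994).

Training is $\exists\mathbb R$-complete for networks with an unbounded number of hidden units (Abrahamsen et al., 2021; Bertschinger et al., 2023). Marro and Lombardi (2023) prove $\Sigma_2^P$-hardness of robust training for general ReLU networks. Wurm (2026) relates verification under parameter uncertainty to the theory of the reals. Our hypotheses are three affine functions, and an optimal attack on them is a linear program. We know of no earlier $\exists\mathbb R$-hardness result or exponential precision bound for this model.

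**Techniques.** We reduce from order-type realizability (Mnëv, 1988; Shor, 1991). Repeated squaring is the classical source of exponential precision (Goodman et al., 1989). Our midpoint tests follow the convexity argument of Blum and Rivest (1992). The constant gap in the hardness theorem adapts the polynomial encoding of Gennaro et al. (2013) to strict real inequalities and needs no PCP theorem. The surrogate upper bound uses the scaling argument of Long and Servedio (2013).

## 3 PRELIMINARIES

**Task and data.** An example $(x,y,\mathbf m)$ consists of an input $x\in\mathbb R^d$, a label $y\in\{1,\dots,K\}$ and the answers of $J$ experts. We write $\mathcal G_d=\{-9,\dots,9\}^d$.

**Classification L2D.** There are $K+J$ actions. Predicting class $j$ costs $\mu_j=\mathbf 1\{j\ne y\}$, and deferring to expert $j$ costs $\mu_{K+j}=\mathbf 1\{m_j\ne y\}$. A hypothesis selects an action of largest score.

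The class $\mathcal H$ consists of all affine scores $h(x)_j=\langle w_j,x\rangle+w_{j0}$. The word *weights* includes the biases. The subclass with weights in $[-\Lambda,\Lambda]$ is $\mathcal H_\Lambda$. Unless stated otherwise, $K=2$ and $J=1$, so action $3$ is deferral.

**Robustness.** We take $p=\infty$ and radius $\gamma=1$, so the adversary chooses a point of the cube $C(x)=x+[-1,1]^d$. Define
$$\Delta_j(h,x)=\min_{x'\in C(x)}\Big(\max_{k\ne j}h(x')_k-h(x')_j\Big).$$
Action $j$ is *reachable* if $\Delta_j(h,x)\le0$. Thus ties favor the adversary; Remark 1 covers fixed tie-breaking. The outcome-wise loss of Montreuil et al. (2025b) and the conventional adversarial loss are
$$\widetilde\ell=\sum_{j\text{ reachable}}\mu_j,\qquad \ell^{\max}=\max_{j\text{ reachable}}\mu_j .$$
Both are invariant under positive scaling of $h$. They satisfy $\ell^{\max}\le\widetilde\ell$ and vanish together. When they vanish, we say that $h$ *passes* the example.

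**Consistency.** Let $\mathcal E_\ell(h)$ be the risk for a loss $\ell$, and $\mathcal E^*_\ell$ its infimum over the class in use. A *gap-free bound* for a surrogate $\Phi$ is an inequality
$$\mathcal E_{\widetilde\ell}(h)-\mathcal E^*_{\widetilde\ell}\le\Gamma\big(\mathcal E_\Phi(h)-\mathcal E^*_\Phi\big)\quad\text{for all }h\text{ in the class},\tag{1}$$
with $\Gamma$ nondecreasing. The bound of Montreuil et al. (2025b) has linear $\Gamma$ and adds a minimizability gap to each excess risk. Its hypotheses hold for $\mathcal H_\Lambda$ whenever $\Lambda$ is at least their margin parameter $\rho$.

**The class $\exists\mathbb R$.** A problem is in $\exists\mathbb R$ if it reduces in polynomial time to the real solvability of a Boolean combination of integer polynomial inequalities. This class contains NP, and the inclusion is conjectured to be strict.

## 4 COMPUTING WITH ATTACKS ON ONE-STAGE LEARNING-TO-DEFER

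Our instances use an expert who always answers $1$. Put $u=h(\cdot)_1-h(\cdot)_2$ and $v=h(\cdot)_3-h(\cdot)_2$, and write
$$u(x)=u(0)+\langle a,x\rangle,\qquad v(x)=v(0)-\langle b,x\rangle .$$

### 4.1 Introducing the Encoding

**Definition 4.1 (Inner and Outer Examples).** An *inner* example has label $2$. It is passed exactly when $\max(u,v)<0$ on its cube. An *outer* example has label $1$. It is passed exactly when $\max(u,v)>0$ on its cube.

Suppose that $u(0),v(0)<0$ and that an outer cube contains the segment $e_l-te_{l+1}$, $0\le t\le2$. If $0<a_l<2a_{l+1}$, the adversary can choose $t=a_l/a_{l+1}$, which makes $u$ negative. The hypothesis must then defer. This forces $a_{l+1}b_l<a_lb_{l+1}$, a quadratic condition on the weights. From it we build the following systems.

**Definition 4.2 (Clause System).** A *clause system* in variables $\xi_1,\dots,\xi_\nu$ consists of *linear clauses* $F>0$ and *product clauses* $F_1F_3>F_2F_4$, where $F,F_1,\dots,F_4$ are integer affine forms. A solution is *tame* if all variables are positive and all factors of all product clauses lie in $(2/3,4/3)$.

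**Lemma 4.3 (Encoding).** *Consider a clause system with $\nu$ variables, $q$ product clauses and coefficients of magnitude at most $c$. In polynomial time one can construct inner and outer examples in dimension $d=\nu+4q+3$, with integer coordinates of magnitude at most $\max\{9,2c+1\}$. They form a core of $7$ examples, a group of $2$ for each linear clause and a group of $26$ for each product clause. Moreover:*

*(a) If the system has a tame solution, some $h\in\mathcal H$ passes every example.*

*(b) Suppose $h\in\mathcal H$ passes the core. After possibly exchanging scores $1$ and $3$, we have $a_2>0$, and $\xi_i=a_{2+i}/a_2$ satisfies every clause whose group $h$ passes.*

The proof is in Appendix A.2. Part (b) holds clause by clause, so it also applies to hypotheses that make errors.

## 5 LIMITS OF DEFENSES WITH GUARANTEES

### 5.1 Classification Setting

#### 5.1.1 True Loss

We first determine the complexity of minimizing the true loss. Theorems 5.1 and 5.2 hold for both $\widetilde\ell$ and $\ell^{\max}$.

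**Theorem 5.1 ($\exists\mathbb R$-Completeness with a Constant Gap).** *Given a sample with integer inputs and a rational threshold, deciding whether some $h\in\mathcal H$ has empirical risk at most that threshold is in $\exists\mathbb R$. It is $\exists\mathbb R$-hard to distinguish samples with optimal risk $0$ from samples with optimal risk at least $1/100$.*

We prove this in Appendix A.3. The threshold problem for mixed-integer linear programs is in NP. Hence, if such a program could be built in polynomial time with value within $1/300$ of the optimal risk, then $\mathrm{NP}=\exists\mathbb R$.

The next obstruction applies whatever the running time.

**Theorem 5.2 (Exponential Precision).** *Let $d\ge15$ and $N=\lfloor(d-3)/12\rfloor$.*

*(a) There is a distribution $\mathcal D_d$ with inputs in $\mathcal G_d$ on which some $h\in\mathcal H$ has risk $0$, while every $h\in\mathcal H$ with integer weights of magnitude at most $2^{2^N-1}$ has risk at least $1/100$.*

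*(b) There is an integer $W_d=2^{2^{O(d)}}$ such that every distribution with inputs in $\mathcal G_d$ has an optimal $h\in\mathcal H$ with integer weights of magnitude at most $W_d$.*

The proof is in Appendix A.4. By scaling, part (a) also limits rational and floating-point weights. For example, a double-precision number is $2^{-1074}$ times an integer of magnitude below $2^{2098}$. So in dimension $147$, every choice of double-precision weights has risk at least $1\%$ on $\mathcal D_d$, although risk $0$ is attainable.

Both the attack and the expert are needed for this to happen, as Appendix A.5 shows.

**Proposition 5.3 (No Attack or No Expert).** *Let the inputs be integer vectors with entries of magnitude at most $X\ge2$. If $\gamma=0$, or if $\gamma=1$ and the three actions are all class labels, then the $\ell^{\max}$-risk has a minimizer in $\mathcal H$ with integer weights of $O(d\log(dX))$ bits.*

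**Remark 1 (Scope).** The lower bounds of Theorems 5.1 and 5.2 hold for all $K\ge2$ and $J\ge1$, and for every fixed tie-breaking order. They hold for $\ell_1$ attacks, with half-integer inputs and the weight bound halved. A consultation fee $\beta$ leaves a gap of $1/100-\beta$. Appendix A.7 verifies these claims. By Definition 4.1, the bounds also apply to robust fitting of an intersection of two halfspaces, and to a linear classifier $u$ paired with a linear rejector $v$.

#### 5.1.2 Theoretical Guarantees for Surrogates

Call a surrogate *$L$-Lipschitz* on $\mathcal H_\Lambda$ if, for inputs in $\mathcal G_d$, changing each weight by at most $\epsilon$ changes it by at most $L\epsilon$. No convexity is required.

**Theorem 5.4 (Optimal Gap-Free Constant).** *Let $d$, $N$ and $W_d$ be as in Theorem 5.2.*

*(a) If an $L$-Lipschitz surrogate satisfies (1) on $\mathcal H_\Lambda$ for the realizable distribution $\mathcal D_d$, then*
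$$\Gamma\big(L\Lambda\,2^{-2^N}\big)\ge 1/100 .$$
*In particular, $\Gamma(t)=C_0t$ forces $C_0L\Lambda\ge2^{2^N}/100$.*

*(b) For $\rho=\Lambda/(4W_d^2)$, the surrogate*
$$\Phi_\rho=\sum_{j=1}^3\mu_j\min\big\{1,\max\{0,\,1-\Delta_j(h,x)/\rho\}\big\}$$
*satisfies (1) on $\mathcal H_\Lambda$ with $\Gamma(t)=t$, for every distribution with inputs in $\mathcal G_d$. It has $L\Lambda=2^{2^{O(d)}}$.*

The proof is in Appendix A.6. The product $C_0L\Lambda$ does not change when the surrogate or the weights are rescaled, and its optimal value is $2^{2^{\Theta(d)}}$.

For fixed hyperparameters, the logistic margin and smooth surrogates of Montreuil et al. (2025b) have $L=O(d)$. Their dimension-free constant therefore cannot survive removal of the gaps, even when the deferral loss is realizable. Replacing the surrogate does not help unless $L\Lambda$ becomes doubly exponential. The proof of (a) applies to any Lipschitz objective, so adding a Lipschitz regularizer does not help either.

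### 5.2 Regression

In regression, a rejector $r$ chooses among a predictor $f\in\mathcal F$ and $J$ experts. With squared error and no fees, the outcome-wise loss of Montreuil et al. (2025b) is
$$\widetilde\ell^{\,r}=\sum_{j\text{ reachable by }r}\tilde c_j,\qquad \tilde c_1=\sup_{x'\in C(x)}(f(x')-t)^2,\qquad \tilde c_{j+1}=(m_j-t)^2 .$$

**Corollary 5.5 (Regression).** *Let $J=2$, let $r$ range over affine scores, and let $\mathcal F$ be any class containing the zero function. The hardness statement of Theorem 5.1 holds for $\widetilde\ell^{\,r}$. So does Theorem 5.2(a), for the weights of $r$.*

The proof is in Appendix A.7.

## 6 CONCLUSION

Combining an $\ell_\infty$ adversary with a single expert makes the training of affine scores $\exists\mathbb R$-complete. It raises the required precision from $O(d\log d)$ to $2^{\Theta(d)}$ bits and makes gap-free consistency constants doubly exponential. These are worst-case results for affine hypotheses at the exact attack radius, and the constant $1/100$ is not optimized. We leave open the norms with $1<p<\infty$, and what can be gained by defending a slightly smaller radius.

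## A Appendix

### A.1 Known Results Used in the Proofs

**Theorem A.1 (Mnëv, 1988; Shor, 1991; see Matoušek, 2014).** *Given signs $\chi_{ijk}\in\{\pm1\}$ for all triples $i<j<k$ of a finite index set, it is $\exists\mathbb R$-complete to decide whether there are points $p_i\in\mathbb R^2$ with $\chi_{ijk}\det(p_j-p_i,p_k-p_i)>0$ for all triples.*

**Theorem A.2 (Basu, Pollack and Roy, 1996).** *Consider a finite system of strict polynomial inequalities in $k$ real variables, of degree at most $D\ge2$, with integer coefficients of at most $\tau$ bits. If it is solvable, it has a rational solution whose numerators and denominators have at most $\tau D^{O(k)}$ bits.*

We also use the minimax theorem. With $\lambda$ ranging over probability vectors on the actions other than $j$, it gives
$$\Delta_j(h,x)=\max_\lambda\Big\{\sum_{k\ne j}\lambda_k\big(h(x)_k-h(x)_j\big)-\Big\|\sum_{k\ne j}\lambda_k(w_k-w_j)\Big\|_1\Big\}.\tag{2}$$

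### A.2 Proof of Lemma 4.3

**Coordinates.** Coordinates $1$ and $d$ are *special*, and the others are *ordinary*. Coordinate $2$ represents the constant $1$, and coordinate $2+i$ represents $\xi_i$. The next $4q$ coordinates form consecutive blocks of four, one for each product clause.

Set $P=4e_d$ and $Q=-4e_1$. Let $\sigma_l$ have its first $l$ entries equal to $-1$ and the rest equal to $+1$. Thus $\sigma_0=\mathbf 1$ is the all-ones vector.

**Tests.** For an integer vector $z$ supported on the ordinary coordinates, we use the following examples, listed by their inputs.

| Test | Inner examples | Outer examples |
|---|---|---|
| frame | $P-\mathbf 1,\ \ Q+\mathbf 1,\ \ P+Q$ | $2P+\mathbf 1,\ \ 2Q-\mathbf 1$ |
| $a$-test for $\langle a,z\rangle>0$ | $P/2+Q+z$ | $P+2z+\mathbf 1$ |
| $b$-test for $\langle b,z\rangle>0$ | $P+Q/2-z$ | $Q-2z-\mathbf 1$ |
| ratio test at $l$ | none | $e_l-\sigma_l$ |

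The core consists of the frame and the $a$-test for $a_2>0$.

For $F=c_0+\sum_ic_i\xi_i$, write $\widehat F=\sum_{i=0}^{\nu}c_ia_{2+i}$. This is a linear form in $a$, and it equals $a_2F(\xi)$ when $\xi_i=a_{2+i}/a_2$. The group of a linear clause is the $a$-test for $\widehat F>0$.

For a product clause, let $A_1,\dots,A_4$ and $B_1,\dots,B_4$ be the entries of $a$ and $b$ on its block. Its group contains the nine $a$-tests for
$$0<A_1<\widehat F_1,\quad 0<A_3<\widehat F_3,\quad 0<\widehat F_2<A_2,\quad \widehat F_4<A_4,\quad A_1<2A_2,\quad A_3<2A_4,\tag{3}$$
the three $b$-tests for
$$B_2>0,\qquad B_3>2B_2,\qquad 2B_1>B_4,\tag{4}$$
and the ratio tests at the first and third coordinates of the block. The stated counts and coordinate bounds follow.

**Proof of (b).** Let $U=\{u>0\}$ and $V=\{v>0\}$. Both sets are convex. A passed inner cube misses $U\cup V$, and a passed outer cube lies in $U\cup V$. Exchanging scores $1$ and $3$ exchanges $U$ and $V$ and does not change which examples are passed.

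*Frame.* The points $2P$ and $2Q$ lie in $U\cup V$, but their midpoint does not. After the exchange if necessary, $2P\in U$ and $2Q\in V$. Since $P\notin U$, we have $u(P)\le0$ and $u(P)<u(2P)$. Hence
$$u(0)=u(P)-\big(u(2P)-u(P)\big)<0 .$$
In the same way, $Q\notin V$ gives $v(0)<0$.

*Linear tests.* Suppose an $a$-test is passed. Then $P+2z\in U\cup V$. The midpoint of $P+2z$ and $2Q$ is the inner input of the test, so $P+2z\notin V$. Thus $P+2z\in U$, and $u(P+2z)>u(P)$ gives $\langle a,z\rangle>0$. In particular $a_2>0$. Symmetrically, a passed $b$-test gives $Q-2z\in V$ and $\langle b,z\rangle>0$.

*Ratio tests.* Suppose the test at $l$ is passed and $0<a_l<2a_{l+1}$. Put $t=a_l/a_{l+1}$ and $x'=e_l-te_{l+1}$. The difference between $x'$ and the input of the test is $\sigma_l-te_{l+1}\in[-1,1]^d$, so $x'\in U\cup V$. Since $u(x')=u(0)<0$, we have $x'\in V$. Therefore $v(x')>v(0)$, that is,
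$$b_l<\frac{a_l}{a_{l+1}}\,b_{l+1}.\tag{5}$$

*Clauses.* Linear clauses are now immediate. If a product group is passed, (3) makes every $A_i$ positive. Then (4) and (5) give
$$2B_2<B_3<\frac{A_3}{A_4}B_4<2\frac{A_3}{A_4}B_1<2\frac{A_1A_3}{A_2A_4}B_2 .$$
Since $B_2>0$, we obtain $\widehat F_1\widehat F_3>A_1A_3>A_2A_4>\widehat F_2\widehat F_4$. Dividing by $a_2^2$ proves the clause.

**Proof of (a).** Let $\xi$ be a tame solution. Set $a_2=b_2=1$ and $a_{2+i}=b_{2+i}=\xi_i$.

For each product clause, choose $A_i\in(2/3,4/3)$ near $F_i(\xi)$, on the side required by (3), so that $A_1A_3>A_2A_4$. All of (3) then holds. Define $\theta>1$ by $\theta^4=A_1A_3/(A_2A_4)$. For any $B_2>0$, put
$$B_3=2\theta B_2,\qquad B_4=\theta\frac{A_4}{A_3}B_3,\qquad B_1=\frac\theta2B_4=\frac{A_1}{\theta A_2}B_2 .$$
Then (4) holds. The ratios $B_i/A_i$ increase strictly with $i$, because their successive quotients are $\theta$, $2\theta A_2/A_3$ and $\theta$. Choose $B_2$ block by block, large enough that all ratios in a block exceed all earlier ratios $b_i/a_i$.

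Finally set
$$a_d=b_1=\delta,\qquad a_1=b_d=R,\qquad u(0)=v(0)=-6\delta,$$
where $\delta\in(0,1)$ is sufficiently small and then $R$ is sufficiently large. All entries of $a$ and $b$ are positive, and $b_i/a_i$ is nondecreasing over $i=1,\dots,d$. We check that $h=(u,0,v)$ passes every example.

- On $C(P-\mathbf 1)$ we have $u\le u(P)=-2\delta$. Also $x_d\ge2$, so $v<0$ for large $R$. The cube $C(Q+\mathbf 1)$ is symmetric.
- On every other inner cube, $x_d\ge1$ and $x_1\le-1$. So $u,v<0$ for large $R$.
- On $C(2P+\mathbf 1)$ we have $u\ge u(2P)=2\delta$. On $C(2Q-\mathbf 1)$ we have $v\ge2\delta$.
- On the outer cube of an $a$-test, $u\ge2\langle a,z\rangle-2\delta>0$. On that of a $b$-test, $v\ge2\langle b,z\rangle-2\delta>0$.
- On the cube of the ratio test at $l$, we have $x_i\ge0$ for $i<l$, $x_l\ge1$, and $x_i\le0$ for $i>l$. Put $s=b_{l+1}/a_{l+1}$. Every term $(sa_i-b_i)x_i$ is nonnegative, so
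$$su+v\ge(sa_l-b_l)-6\delta(s+1)>0$$
for small $\delta$. Since $s>0$, this gives $\max(u,v)>0$. ∎

### A.3 Proof of Theorem 5.1

**Membership.** Quantify over the weights and over one Boolean variable for each example and action. Whenever that variable is $0$, require a vector $\lambda$ that makes the expression in (2) positive. Absolute values are expressed with auxiliary variables. Require the risk computed from the Boolean variables to be at most the threshold. Costs are nonnegative, so this formula is satisfiable exactly when the threshold is attainable.

**From inequalities to approximate equations.** An instance of Theorem A.1 is a system $f_eg_e>f'_eg'_e$, indexed by triples $e$. Its factors are integer linear forms in the point coordinates. Introduce variables $\pi_e,\pi'_e,s_e$ and one variable $\varepsilon$, and consider
$$f_eg_e=\pi_e,\qquad f'_eg'_e=\pi'_e,\qquad s_e^2=\pi_e-\pi'_e-3\varepsilon.\tag{6}$$
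If the instance is realizable, (6) has an exact solution with $\varepsilon>0$. Conversely, suppose each equation holds with absolute error less than $\varepsilon$. Then
$$f_eg_e-f'_eg'_e>\pi_e-\pi'_e-2\varepsilon>s_e^2\ge0,$$
so the instance is realizable. Relabel the equations (6) as $f_ig_i=k_i$ for $i=1,\dots,n$, where $f_i,g_i,k_i$ are integer linear forms.

**Creating the gap.** Add new variables $k_{n+1},\dots,k_{2n-1}$. Let $f^\tau$ and $g^\tau$ be the polynomials in $\tau$ of degree at most $n-1$ that equal $f_i$ and $g_i$ at $\tau=i$, for $1\le i\le n$. Let $k^\tau$ have degree at most $2n-2$ and equal $k_i$ at $\tau=i$, for $1\le i\le2n-1$.

The interpolation nodes are consecutive integers. So for $\tau\in\{1,\dots,8n\}$, these are integer linear forms in the variables, with coefficients of $O(n\log n)$ bits. Put
$$E(\tau)=f^\tau g^\tau-k^\tau,\qquad M=(8n)^{2n}.$$
For each $\tau\in\{1,\dots,8n\}$, impose $M|E(\tau)|<\varepsilon$, that is,
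$$(Mf^\tau)g^\tau>Mk^\tau-\varepsilon,\qquad (Mf^\tau)g^\tau<Mk^\tau+\varepsilon.\tag{7}$$
These become product clauses through the identity
$$fg-k=(1+f)(1+g)-1\cdot(1+f+g+k).$$
Finally, replace each variable by a difference of two new variables, so that any assignment can be represented with positive values.

Suppose the instance is realizable. Take an exact solution of (6) with $\varepsilon>0$, and set $k_i=f^ig^i$ for $n<i\le 2n-1$. Then $E$ has degree at most $2n-2$ and $2n-1$ zeros. So $E\equiv0$ and (7) holds. Now multiply the point coordinates and the $s_e$ by $\eta>0$, and all other variables by $\eta^2$. This preserves (7), and every factor tends to $1$ as $\eta\to0$. Hence there is a tame solution.

Conversely, suppose an assignment satisfies (7) for $2n-1$ values of $\tau$. Interpolate $E$ from these values. At any $i\in\{1,\dots,n\}$, each Lagrange coefficient has magnitude at most $(8n)^{2n-2}$. Therefore
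$$|E(i)|<(2n-1)(8n)^{2n-2}\varepsilon/M<\varepsilon,$$
and the instance is realizable.

**The sample.** Apply Lemma 4.3 and repeat each core example $6n$ times. The sample has $7\cdot6n+52\cdot8n=458n$ examples. If the instance is realizable, the optimal risk is $0$.

Otherwise, consider any $h$. If it fails a core example, it fails at least $6n$ examples. If it passes the core, Lemma 4.3(b) shows that it passes both groups of (7) for at most $2n-2$ values of $\tau$. It then fails more than $6n$ examples. In both cases its risk is at least $6/458>1/100$. ∎

### A.4 Proof of Theorem 5.2

**Proof of (a).** Put $n=2N$ and use variables $\xi_i,\zeta_i$ for $1\le i\le n$. *Stage* $i$ has three basic clauses,
$$\xi_i>0,\qquad 1-2\xi_i>0,\qquad 1\cdot(1-\zeta_i)>(1+\xi_i)(1-\xi_i).$$
The last says that $\zeta_i<\xi_i^2$. For each $\omega\in\{\pm1\}^n$, the stage also has a *link* clause
$$\zeta_i-\sum_{j>i}\omega_j\xi_j>0 .$$
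Take $\xi_1=1/4$, $\xi_{i+1}=\xi_i^3$ and $\zeta_i=\xi_i^2/2$. This is a tame solution, since $\sum_{j>i}\xi_j<2\xi_i^3\le\zeta_i$.

Lemma 4.3 gives examples with inputs in $\mathcal G_{12N+3}$, all passed by one hypothesis. Pad the inputs with zeros to reach dimension $d$. Part (a) of the lemma persists with zero weights on the new coordinates, and part (b) persists by restriction.

Let $c=1/83$, and define $\mathcal D_d$ as follows.

- Each of the $7$ core examples has mass $c$.
- Each of the $30$ examples for the basic clauses of a stage has mass $2c/n$.
- Each of the $2\cdot2^n$ examples for the links of a stage has mass $8c/(n2^n)$.

Masses of coinciding examples add. The total is $7c+60c+16c=1$.

Let $h$ have risk below $1/100$, and hence below $c$. It passes the core, so Lemma 4.3(b) defines an assignment. Call a stage *good* if its failed examples have total mass below $2c/n$. Fewer than $n/2$ stages are not good, so at least $N+1$ are good.

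In a good stage $i$, the basic clauses hold and fewer than $2^{n-2}$ links fail. Fix $j>i$. Pair each $\omega$ having $\omega_j=1$ with the vector obtained by negating all its other entries. There are $2^{n-2}$ disjoint pairs, so both links of some pair hold. Averaging these two links gives
$$\xi_j<\zeta_i<\xi_i^2 .$$
The first good stage has $\xi_i<1/2$. By induction, the $(N+1)$-st has $0<\xi_i<2^{-2^N}$.

If the weights are integers of magnitude at most $2^{2^N-1}$, then $a$ is an integer vector with $0<a_2\le2^{2^N}$. Every positive decoded variable is then at least $2^{-2^N}$. This is a contradiction.

**Proof of (b).** Fix an action $j$. Let $g,g'$ be the other two scores minus score $j$, and let $\alpha,\alpha'$ be their gradients. The expression in (2) is piecewise linear in a single parameter, so it is maximized at an endpoint or a breakpoint. Thus
$$\Delta_j(h,x)=\max_{(s,s')}\frac{s\,g(x)+s'g'(x)-\|s\alpha+s'\alpha'\|_1}{s+s'},\tag{8}$$
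where $(s,s')$ ranges over $(1,0)$, $(0,1)$ and the pairs $(|\alpha'_k|,|\alpha_k|)$ with $\alpha_k\alpha'_k<0$.

There are finitely many reachability patterns on $\mathcal G_d$, so an optimal $h^*$ exists. Let $\mathcal O$ be the set of $h$ such that $\Delta_j(h,x)>0$ whenever $x\in\mathcal G_d$ and $\Delta_j(h^*,x)>0$. This set is open and nonempty, and all its members are optimal.

Choose a point of $\mathcal O$ at which, for each $j$, all entries of $\alpha$ and $\alpha'$ and all minors $\alpha_k\alpha'_l-\alpha_l\alpha'_k$ with $k\ne l$ are nonzero. This is possible because they are nonzero polynomials in the weights. Record their signs. For each required pair $(x,j)$, also record a candidate in (8) whose numerator is positive.

For the $k$-th breakpoint, each entry of $s\alpha+s'\alpha'$ is either zero or a minor up to sign. The recorded signs therefore resolve all absolute values. We obtain a solvable system of strict inequalities of degree at most $2$ in $3(d+1)$ unknowns, with integer coefficients of magnitude $O(d)$. All its solutions lie in $\mathcal O$.

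Theorem A.2 gives a rational solution of $2^{O(d)}$ bits. Multiplying by a positive common denominator gives integer weights of $2^{O(d)}$ bits and does not change the risk. ∎

### A.5 Proof of Proposition 5.3

Take an optimal hypothesis. In either case, each passed example has a single zero-cost action that strictly beats all positive-cost actions throughout its ball. Impose these comparisons at the vertices of the ball.

This is a solvable system of strict homogeneous linear inequalities in $3(d+1)$ unknowns, with integer coefficients of magnitude at most $X+1$. By scaling, we may replace each "$>0$" by "$\ge1$". Cramer's rule, applied to a minimal face of this polyhedron, gives a solution whose numerators and common denominator have magnitude $(dX)^{O(d)}$. Clearing the denominator gives an integer hypothesis that passes all these examples. ∎

### A.6 Proof of Theorem 5.4

**(a)** By compactness, $\mathcal E_\Phi$ has a minimizer on $\mathcal H_\Lambda$. Put $W=2^{2^N-1}$, and round each weight of the minimizer to the nearest multiple of $\Lambda/W$. The result $h$ lies in $\mathcal H_\Lambda$, and its surrogate excess is at most $L\Lambda/(2W)=L\Lambda2^{-2^N}$.

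It is also a positive multiple of an integer hypothesis with weights of magnitude at most $W$. Theorem 5.2(a) gives $\mathcal E_{\widetilde\ell}(h)\ge1/100$. By scaling, $\mathcal E^*_{\widetilde\ell}=0$ on $\mathcal H_\Lambda$. Now apply (1).

**(b)** Pointwise, $\Phi_\rho\ge\widetilde\ell$. Take the optimal integer hypothesis of Theorem 5.2(b). In (8), the numerators are integers and $s+s'\le4W_d$. So every positive $\Delta_j$ on $\mathcal G_d$ is at least $1/(4W_d)$.

Scale this hypothesis by $\Lambda/W_d$. It now lies in $\mathcal H_\Lambda$, and every positive $\Delta_j$ is at least $\rho$. Its surrogate loss therefore equals its outcome-wise loss. Hence $\mathcal E^*_{\Phi_\rho}=\mathcal E^*_{\widetilde\ell}$, and (1) holds with $\Gamma(t)=t$.

Each $\Delta_j$ is $O(d)$-Lipschitz in the weights. So $L=O(d/\rho)$ and $L\Lambda=O(dW_d^2)$. ∎

### A.7 Proofs of Remark 1 and Corollary 5.5

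**More actions.** Use only labels $1$ and $2$, and let every additional expert always be wrong. Define $v$ using the score of the first expert. For Lemma 4.3(a), give the additional actions sufficiently negative constant scores. For (b), passed inner cubes still miss $U\cup V$, and passed outer cubes still lie in it.

**Ties.** A fixed tie-breaking order may replace $U$ by $\{u\ge0\}$, or $V$ by $\{v\ge0\}$, or both. The proof of Lemma 4.3(b) is unchanged. The hypothesis in (a) passes every example under any order.

**Fees.** A fee cannot lower any risk. It raises the risk of the hypothesis in Lemma 4.3(a) to at most $\beta$.

**$\ell_1$ attacks.** Let $S=\operatorname{conv}\{\pm\sigma_0,\dots,\pm\sigma_{d-1}\}\subseteq[-1,1]^d$. The proof of Lemma 4.3(b) uses only the perturbations $0$ and $\pm\sigma_0$, and points of the segments $[\sigma_l,\sigma_{l+1}]$. All of these lie in $S$. Part (a) is preserved when the perturbation set shrinks. So the lemma holds with $S$ in place of the cube.

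Define $(Tx)_1=(x_1+x_d)/2$, and $(Tx)_i=(x_i-x_{i-1})/2$ for $i\ge2$. Then $T\sigma_l=e_{l+1}$ for $0\le l\le d-1$, so $T$ is invertible and maps $S$ onto the $\ell_1$ unit ball. Apply $T$ to all inputs, before any padding. If $h$ has integer weights of magnitude at most $W$, then $2h\circ T$ has integer weights of magnitude at most $2W$.

**Regression.** Split each example into two copies of equal mass. For an inner example, give both copies target $0$ and let both experts answer $1$. For an outer example, give the copies targets $+1$ and $-1$ and let both experts answer correctly. Put $u=r(\cdot)_2-r(\cdot)_1$ and $v=r(\cdot)_3-r(\cdot)_1$.

If $(u,v)$ passes every original example, then $f=0$ gives risk $0$. If it fails an inner example, an expert is reachable and costs $1$. If it fails an outer example, the predictor is reachable, and its average cost over the two copies is at least
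$$\tfrac12\big[(f(x)-1)^2+(f(x)+1)^2\big]\ge1 .$$
So for every $f$, the regression risk is at least the mass of the failed original examples. Both lower bounds follow. ∎
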